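# Threshold Degree and Time Complexity of Learning Sparse Polynomials and Rational Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that, in any fixed number of variables, a real polynomial with $t$ terms is positive at the same $L$-bit rational points as some polynomial of degree $\mathrm{poly}(t,L)$. Its degree and coefficients are unrestricted. The theorem also holds for real exponents and for sums of Gaussians. It follows that sparse polynomials and rational functions are learnable in polynomial time under every distribution, both in the pac model and in agnostic regression.

## 1 Introduction

Karpinski and Werther ([KW 91]) proved that $t$-sparse univariate real polynomials have VC dimension $O(t)$. A small sample therefore determines a good hypothesis, whatever the degree of the target. They left open whether a good hypothesis can be found efficiently. We give polynomial-time learning algorithms for sparse polynomials and rational functions in any fixed number $n$ of variables.

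The algorithms rest on a structure theorem for sums

$$F(x)=\sum_{j=1}^t c_j\,x^{a_j}e^{q_j(x)},\tag{1}$$

where the $q_j$ are polynomials of degree at most $t$ and all parameters are arbitrary real numbers. Our main result (Theorem 14) is the following.

> On rational points with $L$-bit coordinates, the inequality $F>0$ is equivalent to $Q>0$ for a polynomial $Q$ of degree at most $(t+L)^{c}$, where $c$ depends only on $n$.

Linear programming then finds a consistent hypothesis (Corollary 15). We also learn from arbitrary labels (Theorem 17), which gives an efficient version of the regression result of [KW 91].

There are two obstacles. First, the general bounds on the geometry of $\{F>0\}$ are exponential in $t$ ([Kh 91]). Even a polynomial bound for the isolated intersections of two $t$-sparse plane curves is posed as an open problem in [KPT 15]. Second, there is no margin. The terms of $F$ may cancel to any precision, and examples may lie arbitrarily close to $\{F=0\}$.

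The central step of the proof controls this cancellation. We group the terms into clusters and use Wronskians to show that different clusters cannot cancel throughout a small cube. This describes the sign of $F$, at resolution $\varepsilon$, with polynomials of degree $\mathrm{poly}(t,\log 1/\varepsilon)$. The rational points left unresolved lie on a hypersurface of small degree, and there we repeat the argument.

We use the Turing model, where time necessarily depends on $L$; the question in [KW 91] mentions only sparsity and sample size. Our hypotheses are not sparse, our sample sizes depend on $L$, and we do not optimize the exponents.

## 2 Previous Work

### 2.1 Learning Sparse Polynomials

Karpinski and Macintyre ([KM 97]) extended polynomial VC bounds to several variables. These bounds concern sample size only. Sparse interpolation ([BeTi 88]) needs chosen evaluation points, and the algorithm of [APVZ 14] assumes special distributions and depends on the degree. Linear programming over all monomials of the target's degree takes time exponential in the length of the exponents.

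Benedikt and Mansutti ([BM 26]) fit concepts given by a fixed formula in polynomial time, assuming that fixed formulas can be evaluated in polynomial time. Here that assumption is unavailable: Koiran ([Ko 19]) asks whether even the sign of a trinomial at a rational point can be found in polynomial time. We know of no earlier polynomial-time, distribution-free learner for the class of [KW 91].

Learning through threshold degree is a standard method (cf. [KS 04]). We combine signs by rational approximation as in [Ne 64, BRS 95]. Wronskians of sparse polynomials on algebraic curves appear in [KPT 15]. The determinant method is due to Bombieri and Pila ([BP 89]). Habegger ([Hab 18]) counted rational points near definable sets, and [BNZ 24] obtained polylogarithmic counts for points on Pfaffian sets. Analytic charts for semialgebraic sets were developed in [Yo 08, BN 19].

### 2.2 Tools

A family of real polynomials has *size* at most $D$ if it has at most $D$ members, each of degree at most $D$. A set has *complexity* at most $D$ if it is a union of sign classes of such a family. Throughout, $\mathrm{poly}$ and $O(\cdot)$ may depend on $n$, and the number of variables is bounded in terms of $n$.

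**Theorem 1** (cf. [BPR 06], Chapters 5 and 11) Projections and boundaries of a set of complexity $D$ have complexity $\mathrm{poly}(D)$. The set can be partitioned into $\mathrm{poly}(D)$ cells of complexity $\mathrm{poly}(D)$. Each cell is a point or, after permuting coordinates, the graph of an analytic map on a connected open subset of some $\mathbf R^k$.

**Theorem 2** ([BNZ 24], Lemma 2; cf. [BN 19]) Let $X\subseteq[0,1]^l$ have complexity $D$ and dimension at most $k$. For $r\ge1$ and $0<\varepsilon\le1/2$ there are $\mathrm{poly}(D,r,\log1/\varepsilon)$ maps $\varphi:(0,1)^k\to X$, with all derivatives of order at most $r$ bounded by 1, whose images come within $\varepsilon$ of every point of $X$.

The last tool is needed only in Section 3.4.2. We write $M^+$ for the pseudoinverse.

**Theorem 3** ([DKT 21], Theorem 1.4) Given nonzero $v_1,\dots,v_m\in\mathbf Q^N$, one can compute in polynomial time a subspace $V$ and positive rational weights $\omega_i$ with the following properties. The set $J=\{i:v_i\in V\}$ has at least $m/N$ elements, its vectors span $V$, and for $M=\sum_{i\in J}\omega_iv_iv_i^T$,

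$$\omega_i\,v_i^TM^+v_i\ge\frac{\dim V}{4|J|}\qquad(i\in J).$$

The theorem is stated there in terms of an approximate Forster transform $A$. Our form follows by choosing $\omega_i$ between $\|Av_i\|_2^{-2}$ and twice that number.

## 3 Efficient Learnability of Sparse Polynomials

### 3.1 Notation

Let $t\ge2$ and $L\ge1$. Let $\mathbf Q_L$ be the set of fractions whose numerator and denominator have absolute value at most $2^L$.

Let $\mathcal E_t$ be the class of sums (1). Either all $a_j\in\mathbf N^n$ and the domain is $\mathbf R^n$, or $a_j\in\mathbf R^n$ and the domain is $(0,\infty)^n$. Only points of the domain are considered.

A family of polynomials *decides* a function on a set if, on that set, the signs of its members determine the value of the function. Distances use the maximum norm. A *cube of radius* $\delta$ is a translate of $[-\delta,\delta]^k$, possibly by a complex vector. Put $I=[-1,1]^k$. Let $\mathbf D_\rho\subset\mathbf C^k$ be the closed polydisc of radius $\rho$, and let $\|f\|_\rho$ be the maximum of $|f|$ on it.

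### 3.2 Semialgebraic Concepts

Every real polynomial $P$ of degree $d$ has the same signs on $\mathbf Q_L^n$ as an integer polynomial of degree at most $d$ with $\mathrm{poly}(d,L)$-bit coefficients. Indeed, the conditions $P(x)\ge1$, $P(x)=0$ or $P(x)\le-1$ form a feasible linear system in the coefficients. Such a system has a solution whose length is polynomial in the length of a single constraint ([Sc 86], Chapter 10). We call this replacement *rounding*.

**Lemma 4** Let $A\subseteq\mathbf Q_L^n$, and let $f:A\to[-1,1]$ be decided by a family of size $D$. For $0<\eta\le1/2$ there are polynomials $p$ and $q>0$ of degree $\mathrm{poly}(D,L,\log1/\eta)$ with $|p/q-f|\le\eta$ on $A$.

PROOF: After rounding, the nonzero values of the members $P_i$ on $A$ have modulus between $2^{-b}$ and $2^b$, where $b=\mathrm{poly}(D,L)$. Put

$$u(z)=\prod_{i=-b}^b(z+2^i)^m,\qquad \chi(z)=\frac{u(z)-u(-z)}{u(z)+u(-z)}.$$

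The denominator is positive and $\chi$ is odd. For $2^{-b}\le z\le2^b$ we have $|u(-z)/u(z)|\le3^{-m}$. Hence $\chi(P_i)$ is within $3^{1-m}$ of $\operatorname{sign}P_i$ on $A$.

Lagrange interpolation writes $f$ as a polynomial in these signs, of degree at most 2 in each and with Lipschitz constant $2^{O(D)}$ on $[-2,2]^D$. Substitute $\chi(P_i)$ for the signs, with $m=O(D+\log1/\eta)$. □

### 3.3 Bounds on the Threshold Degree

The *threshold degree* of $F$ on $\mathbf Q_L^n$ is the least degree of a polynomial that is positive at the points with $F>0$ and negative at the others.

#### 3.3.1 Lower Bounds

A $t$-sparse polynomial can alternate in sign on $1,\dots,t$, so degree $t-1$ can be necessary when $t\le2^L$. A power of $L$ is necessary as well.

**Lemma 5** For a suitable integer $a$, the threshold degree of $y-x^a$ on $\mathbf Q_L^2$ is $\Omega(\sqrt{L/\log L})$.

PROOF: Let $a=\lfloor c\sqrt{L/\log L}\rfloor$, with $c$ small and $L$ large. Suppose $Q$ has degree less than $a$, has the required signs, and has largest coefficient of modulus 1. For $x=1,\dots,a^2$ it changes sign between $(x,x^a)$ and $(x,x^a+2^{-\lfloor L/2\rfloor})$. Hence $|Q(x,x^a)|\le2^{-L/2}a^{O(a^2)}$.

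The polynomial $Q(x,x^a)$ has degree less than $a^2$ and the same nonzero coefficients as $Q$. Interpolation gives $1\le2^{-L/2}a^{O(a^2)}$, a contradiction. □

#### 3.3.2 Upper Bounds: Analytic Charts

We begin with a weak form of the classical minimum modulus estimate.

**Lemma 6** Let $1\le\rho\le7$, $B\ge1$ and $0<\delta\le1/2$. Consider holomorphic functions $f\not\equiv0$ with $\|f\|_{\rho+1}\le e^B\|f\|_\rho$.

1. In one variable, on $\mathbf D_\rho$ outside finitely many discs of total diameter at most $\delta$,
$$|f|\ge(\delta/B)^{O(B)}\|f\|_{\rho+1},\qquad |f'/f|=O(B^2/\delta).$$
2. Given $m$ such functions of $k$ variables, every cube of radius $\delta$ in $\mathbf D_\rho$ contains a point where each satisfies $|f|\ge e^{-\mathrm{poly}(B,\log(m/\delta))}\|f\|_{\rho+1}$.

PROOF: Normalize $\|f\|_{\rho+1}=1$. By Jensen's inequality, $f$ has $O(B)$ zeros in $\mathbf D_{\rho+1/2}$. Divide by their Blaschke product. By Harnack's inequality, the quotient $g$ satisfies $-\log|g|=O(B)$ and $|g'/g|=O(B)$ on $\mathbf D_\rho$. Removing equal discs around the zeros proves part 1.

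For part 2, start each function at a point where $\|f\|_\rho$ is attained. By part 1, with $\delta/m$ in place of $\delta$, the first coordinates of these points can be moved to a common value in the first side of the cube. Repeat for the other coordinates. Each of the $k$ steps replaces the exponent $B$ by $O(B\log(mB/\delta))$. □

A *bridge to radius* $\rho$ consists of two circles about $0$, with radii in $(1/4,1/2)$ and $(\rho,\rho+1)$, and a radial segment joining them. Any discs of total diameter at most $1/100$ are avoided by some bridge.

Until the end of Section 3.3.3 we fix $F\in\mathcal E_t$, a number $0<\varepsilon\le1/2$, a connected open set $U\subseteq[0,1]^k$, and an analytic map $\gamma$ from $U$ to the domain of $F$. We assume that the graph of $\gamma$ has complexity $D$ and that each coordinate $\gamma_i$ has constant sign, possibly zero. We write $\mathrm{poly}$ for $\mathrm{poly}(t,D,\log1/\varepsilon)$.

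Each nonzero $\gamma_i$ satisfies an irreducible equation $P_i(y,\gamma_i(y))=0$ of degree $\mathrm{poly}$. Regard $P_i$ as a polynomial in its last variable. Let $\Theta(y)$ be the product of the leading coefficients, constant terms and discriminants of the $P_i$, and of the nonzero polynomials defining $U$. Then $\Theta\not\equiv0$, it has degree $\mathrm{poly}$, and it vanishes on $\partial U$.

**Lemma 7** There are $\mathrm{poly}$ real polynomial maps $\psi:\mathbf C^k\to\mathbf C^k$ of degree $\mathrm{poly}$, called *charts*, such that:

1. $\psi$ is 1-Lipschitz on $I$, $\psi(I)\subseteq U$, and $\Theta\circ\psi$ has no zero on $\mathbf D_7$;
2. the center of every cube of radius $\varepsilon$ in $U$ is within $3\varepsilon/4$ of some $\psi(I)$.

PROOF: Normalize the maximum of $|\Theta|$ on $[0,1]^k$ to 1. Interpolation on grids gives an integer $b=\mathrm{poly}$ such that $\|\Theta\|_2\le2^b$ and every cube of radius $\varepsilon/2$ in $U$ contains a point with $|\Theta|\ge2^{-b}$. Apply Theorem 2, with accuracy $\varepsilon/8$ and a large $r=\mathrm{poly}$, to the sets

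$$\{(y,2^i|\Theta(y)|):\ y\in U,\ 1/2\le2^i|\Theta(y)|\le1\},\qquad 0\le i\le b.$$

Write a resulting map as $(\varphi,\tau)$, where $\tau=\pm2^i\,\Theta\circ\varphi$. Divide its domain into $O(1)$ cubes $z_0+\theta I$ with $e^{14k\theta}\le9/8$. For each, let $\psi(z)$ be the Taylor polynomial of $\varphi(z_0+\theta z)$ of degree less than $r$. It is 1-Lipschitz on $I$, and its error there is at most $2^{-r}\le\varepsilon/8$. This proves part 2.

We have $\psi(\mathbf D_{14})\subseteq\mathbf D_2$, so $h=\pm2^i\,\Theta\circ\psi$ satisfies $\|h\|_{14}\le2^{2b}$. On $\mathbf D_7$, therefore, $h$ is within $2^{2b+1-r}\le1/8$ of its Taylor polynomial of degree less than $r$. That is also the Taylor polynomial of $\tau(z_0+\theta z)$, which stays within $1/8$ of $\tau(z_0)\ge1/2$. Hence $h$ has no zero on $\mathbf D_7$. Finally, $\psi(I)$ is connected, meets $U$ and avoids $\partial U$, so it lies in $U$. □

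Fix a chart. On $\mathbf D_7$ the roots of $P_i(\psi(z),\cdot)$ are finite, simple and nonzero. Thus each nonzero coordinate of $x(z)=\gamma(\psi(z))$ extends holomorphically, without zeros, to a neighborhood of $\mathbf D_7$. Writing $F$ for $F\circ\gamma\circ\psi$ and dropping zero terms, we have

$$F=\sum_j\pm e^{\lambda_j},$$

with the $\lambda_j$ holomorphic near $\mathbf D_7$ and real on $I$.

Let a prime, or $\partial$, denote differentiation in a constant direction. For a set $T$ of indices, let $w_T$ be the Wronskian of $(e^{\lambda_j})_{j\in T}$ in that direction, divided by $\prod_{j\in T}e^{\lambda_j}$. Put $w_\emptyset=1$. Adding the same function to all $\lambda_j$ does not change $w_T$. If $w_T\not\equiv0$, the same holds for every subset of $T$.

We use two classical identities (cf. [Po 22]). First, for distinct $i,j\notin T$, put $a=w_{T\cup\{i\}}$ and $b=w_{T\cup\{j\}}$. Then

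$$w_T\,w_{T\cup\{i,j\}}=\pm ab\left(\lambda_j'-\lambda_i'+\frac{b'}b-\frac{a'}a\right).\tag{2}$$

Second, let $A=\{j_1,\dots,j_m\}$ have $w_A\not\equiv0$, and let $A_p$ consist of its first $p$ elements. The monic differential operator of order $m$ that annihilates the $e^{\lambda_j}$, $j\in A$, is

$$(\partial-\mu_m)\cdots(\partial-\mu_1),\qquad \mu_p=\lambda_{j_p}'+\frac{w_{A_p}'}{w_{A_p}}-\frac{w_{A_{p-1}}'}{w_{A_{p-1}}}.\tag{3}$$

The next lemma is a Bernstein inequality for algebraic functions (cf. [RY 97]).

**Lemma 8** There is $B=\mathrm{poly}$ such that, for every complex direction, each $f=w_T$ and each $f=\lambda_j'-\lambda_i'$ satisfies $\|f\|_6\le e^B\|f\|_1$. So does its restriction to every line $s\mapsto s\zeta$ with $\|\zeta\|=1$.

PROOF: Let $\Delta(z,x)=\prod_ix_i\,\frac{\partial P_i}{\partial x_i}(\psi(z),x_i)$, over the nonzero coordinates. Implicit differentiation gives $f=H(z,x(z))/\Delta(z,x(z))^m$ for a polynomial $H$. Each differentiation increases $m$ and $\deg H$ additively, so both are $\mathrm{poly}$.

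Multiply the expressions $\Delta^mf-H$ over all tuples of roots of the $P_i$, and clear the leading coefficients of the $P_i$ from the denominators. We obtain a polynomial equation for $f$ of total degree $d=\mathrm{poly}$, whose leading coefficient has no zero on $\mathbf D_7$.

On a line where $f\not\equiv0$, it gives an equation $\sum_{i\le d}p_i(s)f^i=0$, and we may assume $p_0\not\equiv0$. By Lemma 6 with $\rho=7$, there is a bridge to radius 6 on which every nonzero $p_i$ has modulus within a factor $e^{\mathrm{poly}}$ of $\|p_i\|_8$. In particular $f\ne0$ there.

At each point of the bridge the two largest terms of the equation differ by a factor of at most $d$. This confines $\log|f|$ to at most $(d+1)^2$ intervals of length $\mathrm{poly}$. As the bridge is connected, $\log|f|$ varies on it by at most $\mathrm{poly}$. The maximum principle proves the claim on each line, and hence on the polydisc. □

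#### 3.3.3 Upper Bounds: Cancellation

Choose a real direction $\xi\in I$ such that, for all $i,j$,

$$\|\partial_\xi(\lambda_i-\lambda_j)\|_4\ge t^{-2}\max_m\|\partial_{z_m}(\lambda_i-\lambda_j)\|_4.\tag{4}$$

Such a direction exists. The left side is a seminorm in $\xi$. On each segment parallel to the maximizing axis, (4) therefore fails on a set of length at most $2/t^2$. There are fewer than $t^2$ pairs. Unless stated otherwise, we now differentiate in direction $\xi$.

For a threshold $\Lambda$, join $i$ and $j$ if $\|\lambda_i'-\lambda_j'\|_4\le\Lambda$. Call the connected components of this graph *clusters*. The Wronskian of one cluster can be arbitrarily small. We show that combining clusters causes little further loss.

**Lemma 9** There is $\Lambda=\mathrm{poly}$ with the following property. Let sets $A_C$ with $w_{A_C}\not\equiv0$ be chosen in distinct clusters $C$, and let $A$ be their union. Then

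$$\|w_A\|_6\ge e^{-\mathrm{poly}}\prod_C\|w_{A_C}\|_6 .$$

PROOF: Let $i,j$ lie in different clusters, and suppose $a,b\not\equiv0$ in (2). We claim that

$$\|w_T\|_6\,\|w_{T\cup\{i,j\}}\|_6\ge e^{-\mathrm{poly}}\|a\|_6\|b\|_6.\tag{5}$$

Put $g=\lambda_j'-\lambda_i'$, so that $\|g\|_4>\Lambda$. By Lemma 8 and Cauchy's estimate, $|g|>\Lambda/2$ on a cube of radius $\Omega(e^{-B})$ in $\mathbf D_4$. By Lemmas 6 and 8, this cube contains a point $z$ where $|a|$ and $|b|$ are at least $e^{-\mathrm{poly}}$ times their norms on $\mathbf D_6$.

Now apply part 1 of Lemma 6, with $\rho=1$, on the line $z+s\xi$. We get a circle about $s=0$ on which such lower bounds still hold and $|a'/a|+|b'/b|\le N_1=\mathrm{poly}$. None of these bounds depends on $\Lambda$, so we may set $\Lambda=2N_1+2$. By the maximum principle, $|g|>N_1+1$ somewhere on the circle. There the bracket in (2) has modulus at least 1, which proves (5).

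Let $X$ and $Y$ be sets with nonzero Wronskians that share no cluster. Let $\nu(p,q)=\log\|w_{X_p\cup Y_q}\|_6$ for their initial segments. By (5) and induction, all these numbers are finite, and

$$\nu(p,q)-\nu(p-1,q)-\nu(p,q-1)+\nu(p-1,q-1)\ge-\mathrm{poly}.$$

Summing over $p,q$ gives $\|w_{X\cup Y}\|_6\ge e^{-\mathrm{poly}}\|w_X\|_6\|w_Y\|_6$. Add the sets $A_C$ one at a time. □

Let $F_C$ be the sum of the terms in the cluster $C$. Discard the clusters with $F_C\equiv0$. For the others write

$$F_C=e^{\lambda_C}f_C,\qquad\|f_C\|_3=1,$$

where $\lambda_C$ is one of the $\lambda_j$, $j\in C$, plus a real constant. By (4),

$$\|\partial_{z_m}(\lambda_j-\lambda_C)\|_4\le t^3\Lambda\qquad(j\in C,\ 1\le m\le k).\tag{6}$$

**Lemma 10** Every remaining cluster satisfies $\|f_C\|_3\le e^{\mathrm{poly}}\|f_C\|_1$.

PROOF: Subtract $\lambda_C$ from all $\lambda_j$. Restrict to a line $s\zeta$, $\|\zeta\|=1$, and in this proof differentiate along $\zeta$. Choose $A\subseteq C$ so that the $e^{\lambda_j}$, $j\in A$, form a basis for the span of the cluster's terms on the line. Then $w_A\not\equiv0$ on the line, and the operator (3) annihilates $f_C$.

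By Lemmas 6 and 8 and by (6), there is a bridge to radius 3 on which, for all $p$, we have $|\mu_p|\le\mathrm{poly}$ and $|w_{A_p}|\ge e^{-\mathrm{poly}}\|w_{A_p}\|_5$. Here the norms are taken on the line.

Put $y_0=f_C$ and $y_p=y_{p-1}'-\mu_py_{p-1}$, so that $y_{|A|}=0$. On the inner circle, Cauchy's estimates bound the derivatives of the $\mu_p$ of order at most $t$ by $e^{\mathrm{poly}}$. Hence $|y_p|\le e^{\mathrm{poly}}\|f_C\|_1$ there.

The linear system $y_{p-1}'=\mu_py_{p-1}+y_p$ has coefficients bounded by $\mathrm{poly}$ along the bridge, which has length $O(1)$. Gronwall's inequality carries the bound to the outer circle. The maximum principle finishes the proof. □

We now find points at which $F$ is not much smaller than its largest cluster.

**Lemma 11** Suppose some cluster remains. There is $N=\mathrm{poly}$ such that, for every cube $K\subseteq I$ of radius $\varepsilon/8$, there are a point $z\in K$ and a cluster $C_0$ for which the functions $\ell_C=\lambda_{C_0}-\lambda_C$ satisfy

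$$\ell_C(z)\ge e^{-N}\|\ell_C\|_3\ \text{ for all }C,\qquad\Big|\sum_Ce^{-\ell_C(z)}f_C(z)\Big|\ge e^{-N}.$$

PROOF: Every difference $\ell=\lambda_C-\lambda_{C'}$ satisfies $\|\ell\|_3\le e^{\mathrm{poly}}\|\ell\|_2$, by Cauchy's estimate and Lemma 8 applied to its partial derivatives. Apply part 2 of Lemma 6, with $\rho=2$, to the $f_C$, the nonzero differences $\ell$ and all nonzero $w_T$. There are $2^{O(t)}$ of these functions. We obtain $N_2=\mathrm{poly}$ and a real point $z_0$ within $\varepsilon/16$ of the center of $K$ at which

$$|f_C|\ge e^{-N_2},\qquad|\ell|\ge e^{-N_2}\|\ell\|_3,\qquad|w_T|\ge e^{-N_2}\|w_T\|_6.\tag{7}$$

Let $C_0$ maximize $\lambda_C(z_0)$. Subtract $\lambda_{C_0}$ from all exponents, so that $F=\sum_Ce^{-\ell_C}f_C$ with $\ell_C(z_0)\ge0$. For a parameter $R\ge2$, call $C$ *leading* if $\ell_C(z_0)\le R$, and let $F^*$ be the sum of the leading clusters. Until $R$ is chosen, $\mathrm{poly}$ is independent of $R$.

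In each leading cluster choose a maximal set $A_C$ with $w_{A_C}\not\equiv0$, and let $A$ be the union of these sets. Work on the line $z_0+s\xi$. By maximality, the operator (3) for $A_C$ annihilates every term of $C$, and hence $F_C$.

For leading $C$, (7) gives $\|\ell_C\|_3\le Re^{N_2}$. By (6), (7) and Cauchy's estimates, the $\mu_p$ and their derivatives of order at most $2t$ are therefore bounded by $R^{\mathrm{poly}}$ at $s=0$. Let $y_{C,p}$, $0\le p<|A_C|$, be the solutions of the corresponding equation whose Wronskian matrix at $s=0$ is the identity. Differentiating the equation shows that their derivatives of order less than $t$ at $0$ are bounded by $R^{\mathrm{poly}}$.

The joint Wronskian of all the $y_{C,p}$ at $0$ equals

$$\pm\,w_A(z_0)\Big/\prod_Cw_{A_C}(z_0).$$

By (7) and Lemma 9, its modulus is at least $e^{-\mathrm{poly}}$. When $F^*$ is expanded in the $y_{C,p}$, the coefficient of $y_{C_0,0}$ is $f_{C_0}(z_0)$, which has modulus at least $e^{-N_2}$. Cramer's rule now gives

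$$\max_{m<t}|\partial^mF^*(z_0)|\ge R^{-\mathrm{poly}}.\tag{8}$$

Put $\rho_0=\varepsilon e^{-N_2}/(16k)$. For complex $|s|\le\rho_0$, Cauchy's estimate and (7) give

$$|\ell_C(z_0+s\xi)-\ell_C(z_0)|\le\ell_C(z_0)/2.\tag{9}$$

On this disc, therefore, $|F|\le t$ and $|F-F^*|\le te^{-R/2}$. By (8), the maximum of $|F^*|$ on $|s|\le\rho_0/2$ is at least $R^{-\mathrm{poly}}(\rho_0/2)^t/t!$. This exceeds $2te^{-R/2}$ for a suitable $R=\mathrm{poly}$.

Hence $|F|\ge te^{-R/2}$ somewhere on the smaller disc. Part 1 of Lemma 6, rescaled, gives a real $s$ with $|s|\le\rho_0/2$ and $|F(z_0+s\xi)|\ge e^{-\mathrm{poly}}$. The point $z=z_0+s\xi$ lies in $K$, and the bounds on $\ell_C(z)$ follow from (7) and (9). □

**Lemma 12** There are sets $Y^+,Y^-,Y^0\subseteq U$ of complexity $\mathrm{poly}(t,D,\log1/\varepsilon)$ on which $F\circ\gamma$ is positive, negative and zero, respectively. Their union meets every cube of radius $\varepsilon$ contained in $U$.

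PROOF: For a chart in which no cluster remains, put $\psi(I)$ into $Y^0$. Consider any other chart and any choice of $C_0$.

Let $E_m(u)=\sum_{i\le m}u^i/i!$. For $u\ge0$ we have $0\le1/E_m(u)-e^{-u}\le2^{-m}$ ([CMV 69]). Indeed, for $i>m$ the coefficient of $u^i$ in $e^uE_m(u)$ is at least $2^m/i!$.

Let $\tilde\ell_C$ and $\tilde f_C$ be the Taylor polynomials of degree $m$ at $0$. Their errors on $I$ are at most $2^{-m}\|\ell_C\|_3$ and $2^{-m}$. Choose $m=\mathrm{poly}$ so that $\eta=2^{1-m}e^N$ satisfies $2t\eta\le e^{-N}/4$. Put

$$X=\{z\in I:\tilde\ell_C(z)\ge\tfrac12e^{-N}\|\ell_C\|_3\text{ for all }C\},\qquad\tilde F=\sum_C\frac{\tilde f_C}{E_m(\tilde\ell_C)}.$$

On $X$ we have $|\ell_C-\tilde\ell_C|\le\eta\tilde\ell_C$, and so

$$|e^{-\ell_C}-e^{-\tilde\ell_C}|\le\eta\,\tilde\ell_Ce^{-\tilde\ell_C/2}\le\eta.$$

Thus $\tilde F$ is within $2t\eta\le e^{-N}/4$ of $e^{-\lambda_{C_0}}F$ on $X$. It follows that $F$ has sign $\pm$ on $X^\pm=\{z\in X:\pm\tilde F(z)>e^{-N}/2\}$. Moreover, a point supplied by Lemma 11 for this $C_0$ lies in $X^+\cup X^-$.

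Let $Y^\pm$ be the union of the sets $\psi(X^\pm)$ over all charts and all $C_0$. Theorem 1 bounds their complexity. Since the charts are 1-Lipschitz, every point of every $\psi(I)$ is within $\varepsilon/4$ of $Y^+\cup Y^-\cup Y^0$. Part 2 of Lemma 7 completes the proof. □

#### 3.3.4 Upper Bounds: Rational Points

The following lemma is the determinant method. It is essential that its $\varepsilon$ does not depend on $D$.

**Lemma 13** For each $k\ge1$ and $L$ there is $\varepsilon=2^{-O(L^k)}$ with the following property. Let $Z\subseteq[0,1]^k$ have complexity $D$ and dimension less than $k$. Then a nonzero polynomial of degree $\mathrm{poly}(D,L)$ vanishes at all rational points of $[0,1]^k$ that lie within $\varepsilon$ of $Z$ and whose coordinates have denominators at most $2^{3L}$.

PROOF: For a large integer constant $c$, put

$$b=2(cL)^{k-1},\qquad r=cbL,\qquad\varepsilon=2^{-r},\qquad M=b^k=2r^{k-1}.$$

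Apply Theorem 2 to $Z$. It suffices to treat the points within $2\varepsilon$ of the image of one map $\varphi:(0,1)^{k-1}\to Z$, and then to multiply the resulting polynomials.

Consider the $M$ monomials $y^\beta$ with all $\beta_i<b$. The derivatives of order $r$ of $\varphi^\beta$ are bounded by $(kb)^r$. Its Taylor polynomial of degree less than $r$ at the center therefore has error at most $(k^2b/2)^r/r!\le\varepsilon$. These Taylor polynomials lie in a space of dimension at most $r^{k-1}=M/2$.

Take any $M$ of our points. The matrix $(y^\beta)$ has entries in $[0,1]$ and is entrywise within $3kb\varepsilon$ of a matrix of rank at most $M/2$. Multiplying singular values bounds its determinant by $M^M(3kb\varepsilon)^{M/2}$.

A nonzero determinant has modulus at least $2^{-3LkbM}$, which is larger when $c$ is large. So all these determinants vanish, and a nontrivial combination of the monomials vanishes at all the points. □

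We can now prove the main theorem.

**Theorem 14** Fix $n$, and let $F\in\mathcal E_t$.

1. The sign of $F$ is decided on $\mathbf Q_L^n$ by a family of size $\mathrm{poly}(t,L)$.
2. There is an integer polynomial $Q$, of degree and coefficient length $\mathrm{poly}(t,L)$, such that on $\mathbf Q_L^n$ we have $Q>0$ where $F>0$, and $Q<0$ elsewhere.

PROOF: Let $S\subseteq[-2^L,2^L]^n$ be a subset of the domain, of complexity $D$. We show by induction on $\dim S$ that a family of size $\mathrm{poly}(t,D,L)$ decides the sign of $F$ on $S\cap\mathbf Q_L^n$.

Split $S$ by the signs of the coordinates and apply Theorem 1. Include the polynomials defining the cells in the family. It remains to treat one cell $\sigma$, and a point needs nothing further.

Let $\sigma$ have dimension $k\ge1$. Let $\pi$ be the projection to its $k$ free coordinates, followed by the map $x_i\mapsto(x_i+2^L)/2^{L+1}$. It sends $\mathbf Q_L^n$ to points with denominators at most $2^{3L}$. Put $U=\pi(\sigma)$ and $\gamma=(\pi|_\sigma)^{-1}$. Apply Lemma 12 with the $\varepsilon$ of Lemma 13, and set

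$$Y=Y^+\cup Y^-\cup Y^0,\qquad Z=\partial U\cup\partial Y.$$

Then $Z$ has dimension less than $k$ and complexity $\mathrm{poly}(t,D,L)$. Let $G$ be the polynomial given for $Z$ by Lemma 13.

Let $x\in\sigma\cap\mathbf Q_L^n$ satisfy $G(\pi x)\ne0$. The cube of radius $\varepsilon$ about $\pi x$ avoids $Z$. It therefore lies in $U$, so it meets $Y$, and hence it lies in $Y$. Thus the polynomials defining $Y^+,Y^-,Y^0$, composed with $\pi$, decide the sign at all such $x$. Add them and $G\circ\pi$ to the family.

The other points lie in $\sigma\cap\{G\circ\pi=0\}$. This set has smaller dimension and complexity $\mathrm{poly}(t,D,L)$, so the induction hypothesis applies. The recursion has depth at most $n$, which proves part 1.

For part 2, apply Lemma 4 with $\eta=1/2$ to the function that is $1$ where $F>0$ and $-1$ elsewhere. Round the numerator. □

### 3.4 Learning Algorithms

#### 3.4.1 The PAC Model

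**Corollary 15** Fix $n$. Given $m$ points of $\mathbf Q_L^n$ labeled by a concept $\{F>0\}$ with $F\in\mathcal E_t$, a consistent polynomial threshold hypothesis of degree $\mathrm{poly}(t,L)$ can be found deterministically in time $\mathrm{poly}(t,L,m)$. These concepts are $(\epsilon,\delta)$-learnable under every distribution on $\mathbf Q_L^n$ in time $\mathrm{poly}(t,L,1/\epsilon,\log1/\delta)$.

PROOF: Require $Q\ge1$ at positive examples and $Q\le-1$ at negative ones. This linear program has $\mathrm{poly}(t,L)$ unknowns and is feasible by Theorem 14. The hypothesis class has VC dimension $\mathrm{poly}(t,L)$, so the sample bound of [BEHW 89] applies. □

The concepts of [KW 91] are the case $n=2$. For $y>f(x)$ take $F=y-f$. For $y>g(x)/h(x)$ take $F=yh^2-gh$, which has at most $2t^2$ terms.

#### 3.4.2 Regression and Arbitrary Labels

Theorem 14 and Lemma 4 approximate the target by a rational function of small degree. To make the fitting problem linear, we compute a denominator that serves all such functions at once. The argument adapts the commutator estimate for Christoffel–Darboux kernels (cf. [Si 09]).

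Let $d'\ge2d$, and let $v(x)\in\mathbf R^N$ list the monomials of degree at most $d'$. Apply Theorem 3 to $v(x_1),\dots,v(x_m)$ and put $K(x,x')=v(x)^TM^+v(x')$. Then $K(x,x)>0$ whenever $v(x)\in V$.

**Lemma 16** Let $p,q$ have degree at most $d$, with $q(x_i)\ne0$ and $g_i=p(x_i)/q(x_i)\in[-2,2]$. There is a polynomial $P$ of degree at most $2d'$ with

$$\frac1{|J|}\sum_{i\in J}\Big(\frac{P(x_i)}{K(x_i,x_i)}-g_i\Big)^2\le\frac{64nd}{d'}.$$

PROOF: Let $H(j)$ be the dimension of the space of polynomials of degree at most $j$, restricted to $\{x_i:i\in J\}$. Thus $H(d')=\dim V$.

The standard monomials of this point set for a graded order are closed under division. Homogenize them, and count the pairs consisting of a monomial of degree $j$ and one of its variables, with multiplicity. This gives the familiar inequality $jH(j)\le(j+n)H(j-1)$. Hence $H(d')-H(d'-d)\le2ndH(d')/d'$.

The matrix $\Pi_{ij}=\sqrt{\omega_i\omega_j}\,K(x_i,x_j)$ is the orthogonal projection onto the vectors $(\sqrt{\omega_i}\,u(x_i))_{i\in J}$ with $\deg u\le d'$. Let $G=\operatorname{diag}(g_i)$. The operator $(1-\Pi)G\Pi$ has norm at most 2. It annihilates the vectors with $u=qu_1$ and $\deg u_1\le d'-d$, so its rank is at most $H(d')-H(d'-d)$. In the Frobenius norm, therefore,

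$$\sum_{i,j}\Pi_{ij}^2(g_i-g_j)^2=2\|(1-\Pi)G\Pi\|_F^2\le16ndH(d')/d'.$$

Take $P(x)=\sum_j\omega_jK(x,x_j)^2g_j$. Then $P(x_i)/K(x_i,x_i)$ is the average of the $g_j$ with weights $\Pi_{ij}^2/\Pi_{ii}$. Apply Jensen's inequality and the bound $\Pi_{ii}\ge H(d')/(4|J|)$. □

Let $\mathcal F_t$ consist of $\mathcal E_t$, the quotients of two of its members (set to $0$ where the denominator vanishes), and the indicators of the concepts $\{F>0\}$.

**Theorem 17** Fix $n$. Given examples from any distribution on $\mathbf Q_L^n\times(\mathbf Q_L\cap[0,1])$, one can compute in time $\mathrm{poly}(t,L,1/\epsilon,\log1/\delta)$ a hypothesis $h$, evaluable in polynomial time, such that with probability at least $1-\delta$,

$$\mathbf E|h(x)-y|\le\inf_{f\in\mathcal F_t}\mathbf E|f(x)-y|+\epsilon.$$

PROOF: Put $\eta=\epsilon/7$. Fix $f$ within $\eta$ of the infimum, and let $\bar f$ be $f$ clipped to $[0,1]$. Clipping does not increase the loss. Each set $\{f>i\eta\}$ with $0<i\eta\le1$ has the form $\{F>0\}$ with $F\in\mathcal E_{2t^2}$, and these sets determine $\bar f$ within $\eta$. By Theorem 14 and Lemma 4, $\bar f$ is within $2\eta$ on $\mathbf Q_L^n$ of a rational function of degree at most $d=\mathrm{poly}(t,L,1/\eta)$.

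Draw $m$ examples and put $d'=\lceil64nd/\eta^2\rceil$. Compute $V$, $J$ and $K$ as above. By linear programming, find $P$ of degree at most $2d'$ minimizing

$$\sum_{i\in J}\big|P(x_i)/K(x_i,x_i)-y_i\big|.$$

Remove the examples in $J$ and repeat. After $\lceil N\ln(1/\eta)\rceil$ rounds at most $\eta m$ remain. Define $h(x)$ as $P(x)/K(x,x)$, clipped to $[0,1]$, for the first round with $v(x)\in V$. Put $h(x)=0$ if there is no such round. By Lemma 16, the empirical loss of $h$ exceeds that of $\bar f$ by at most $4\eta$.

Each round is described by three polynomials of degree at most $2d'$, one of which vanishes exactly when $v(x)\in V$. For fixed $x$ and $\theta$, the condition $h(x)>\theta$ depends on the signs of polynomially many linear forms in their coefficients. The hypothesis class thus has pseudo-dimension $\mathrm{poly}(t,L,1/\eta)$, independent of $m$.

By uniform convergence ([Ha 92]), a polynomial $m$ makes the empirical losses of $\bar f$ and of all hypotheses accurate within $\eta$, with probability at least $1-\delta$. The total excess loss is at most $7\eta$. □

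## 4 Open Problems and Further Research

**Sample Size and Sparse Hypotheses.** The VC bounds permit samples whose size is independent of $L$. Can a polynomial-time learner achieve this? Can it output a sparse hypothesis? Even checking such a hypothesis raises the sign evaluation problem of [Ko 19].

**The Exponent.** Our proof composes $n$ polynomial bounds, so the exponent in Theorem 14 grows quickly with $n$. The correct order is unknown already for $n=2$. A learning time polynomial in $n$ would solve the DNF learning problem, because on $\{0,1\}^n$ our concepts include all monotone $t$-term DNF formulas.

**Sigmoidal Networks.** Theorem 14 covers Gaussian radial basis networks with arbitrary real parameters. Does it hold for sums of $t$ standard sigmoids? The normalized Wronskians are then not algebraic, so Lemma 8 needs a substitute.
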